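# A Sharp Body-Order Hierarchy for Antisymmetric Ansätze

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Jastrow factor has body order $k$ if it is assembled from functions of at most $k$ particles. Order one adds nothing to a sum of Slater determinants, and Zweig and Bruna separated it from order two. We separate every order from the next. For each $k$ we construct an $N$-particle wavefunction consisting of one determinant and one positive Jastrow factor of order $k+1$, both given exactly by ReLU networks of polynomial size. Approximating it to constant $L^2$ error with Jastrow factors of order $k$ takes $N^{\Omega(N)}$ determinants, even if these factors and the orbitals are arbitrary measurable functions. The bound is sharp: order $k$ saves at most a factor $N$ over using no Jastrow factor at all. It extends to Pfaffians and to polynomial backflow of order $k$. Against pair Jastrow factors, an exponential separation persists for a short-range target with finite energy density.

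## 1 Introduction

Networks for set-valued inputs are usually built by pooling. A learned function is applied to every small subset of the input, and the results are summed or multiplied. The size of these subsets is a costly design choice, since pooling over $k$-tuples of $N$ points takes about $N^k$ evaluations. One would like to know whether a small $k$ can be compensated elsewhere in the model.

In quantum chemistry this question takes a concrete form. A wavefunction of $N$ fermions changes sign when two particles are exchanged, and a standard model for it is
$$F(x)=\prod_{|S|\le k}u_S(x_S)\cdot\sum_{l=1}^L\det\big[f^l_j(x_i)\big].$$
The determinants supply the antisymmetry. The symmetric prefactor is a *Jastrow factor* [2] of *body order* $k$. Any target can be reached by increasing $L$, so the question is how many determinants one extra body order is worth.

For $k=1$ the prefactor can be absorbed into the orbitals $f_j^l$. Zweig and Bruna [1] studied this case with a target of order two, and asked for separations between more expressive Ansätze. Their method compares the ranks of flattened tensors. It stops at $k=1$, because a single pair factor can already have very large rank. Nor can one simply divide the target by the prefactor. The prefactor may vanish or vary over arbitrarily many scales, so division destroys control of the $L^2$ error.

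**Main Contribution:** For every $k$ we construct an explicit $G$, consisting of one determinant and one Jastrow factor of order $k+1$, such that:

- $G$ is represented exactly by ReLU networks of size $\mathrm{poly}(N)$.
- With Jastrow factors of order $k$, constant $L^2$ error requires $N^{\Omega(N)}$ determinants. The same is true with Pfaffians, or with polynomial backflow of order $k$.
- Up to a vanishing error, $L$ determinants with order-$k$ Jastrow factors do no better than $NL$ determinants with none.

We also give short-range targets whose kinetic energy has the same order as that of free fermions. These need $e^{\Theta(N)}$ determinants, in $L^2$ for $k=2$ and in the uniform norm for every $k$.

## 2 Related Work

### 2.1 Body Order in Quantum Chemistry

Three-body factors, backflow [3] and Pfaffians are established improvements on the pair Jastrow Ansatz [4, 6]. Expansions of arbitrary body order are developed in [5, 7], and the corresponding architecture for sets is $k$-ary Janossy pooling [8]. A lower bound needs some restriction of this kind, since one or two determinants suffice with unrestricted backflow or unrestricted symmetric factors [9, 10].

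### 2.2 Lower Bounds for Antisymmetric Ansätze

The closest work is [1], whose framework and flattening viewpoint we adopt. Huang, Landsberg and Lu [11] bound the number of polynomial backflow determinants needed for exact representation, by a non-constructive argument. Exponential lower bounds for approximation by sums of fermionic Gaussian states were obtained recently [12, 13]; those summands carry no Jastrow factor. We know of no published separation between orders $k$ and $k+1$ for any $k\ge2$.

The count $e^{N^2}$ stated in [1] may look stronger than ours, but it is too large for the function constructed there. The proof counts partitions of every length, whereas Schur polynomials with more than $N$ rows vanish. After normalization, that function is a sum of orthonormal determinants with squared coefficients proportional to $\varrho^{2|\lambda|}$. Here $\lambda$ runs over doubly even partitions with at most $N$ rows, and $1-\varrho=\Theta(N^{-4})$. The mean of $|\lambda|$ is $\sum_{j\le N/2}4j/(\varrho^{-8j}-1)=O(N^5)$. By Markov's inequality, the at most $(N^6+1)^N$ terms with $|\lambda|\le N^6$ leave squared error $O(1/N)$. So the benchmark is $N^{O(N)}$.

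### 2.3 Architecture Separations

Width separations between pooling orders are known for symmetric networks [14] and for attention with bounded precision [15].

Our proofs borrow several ideas. Using a table lookup and counting its subfunctions goes back to Nechiporuk [16], and counting with real parameters to Warren [17]. Lemma 5.4 combines the Gaussian linearization of [19] with a factor-by-factor argument as in [20]. Bounding overlaps through tensor powers is familiar in quantum information [21]. The uniform-norm bound combines a cube cancellation as in [22] with Forster's theorem [23]. The networks use iterated tent maps [24].

## 3 Preliminaries and Main Theorems

### 3.1 Ansätze of Bounded Order

Particles live on the circle, which we identify with $\Omega=[0,1)$. All functions are Borel measurable and finite-valued. They are otherwise arbitrary unless we say so.

**Definition 3.1.** A function $h:\Omega^N\to\mathbb C$ has *order $k$* if $h=\prod_{|S|\le k}u_S(x_S)$ or $h=\sum_{|S|\le k}u_S(x_S)$, where $S$ runs over subsets of $[N]$.

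We consider four classes of antisymmetric functions, with $L$ terms, *width* $R$ and *degree* $q$.

- **Slater.** $\mathcal S(L)$ consists of the sums of $L$ determinants $\det[f_j(x_i)]$.
- **Jastrow.** $\mathcal J_k(L,R,q)$ consists of the sums $\sum_{l\le L}\rho_l(h_1,\dots,h_R)D_l$. The $h_j$ are symmetric of order $k$, the $\rho_l$ are polynomials of degree at most $q$, and the $D_l$ are Slater determinants.
- **Pfaffian.** For even $N$, $\mathcal P_k(L,R,q)$ is the same, except that each $D_l$ may also be a Pfaffian $\mathrm{Pf}[A_l(x_i,x_j)]$.
- **Backflow.** $\mathcal B_k(L,R,q)$ consists of the sums $\sum_{l\le L}\det[f^l_j(x_i,\Phi_i(x))]$. The map $\Phi:\Omega^N\to(\mathbb C^R)^N$ is permutation equivariant, and its scalar components have order $k$. Each $f^l_j(x_i,\cdot)$ is a polynomial of degree at most $q$ whose coefficients are arbitrary functions of $x_i$.

The model in the introduction lies in $\mathcal J_k(L,1,1)$, and $\mathcal J_k(L,R,1)$ allows $R$ different Jastrow factors. Pair backflow $\tilde x_i=x_i+\sum_j\eta(x_i,x_j)$, with trigonometric orbitals of degree $q$ and a pair Jastrow factor $h$, lies in $\mathcal B_2(L,3,q+1)$. To see this, take $\Phi_i=(e^{2\pi\mathrm i\tilde x_i},e^{-2\pi\mathrm i\tilde x_i},h)$.

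### 3.2 Norms and Weights

We write $\|\cdot\|$ for the $L^2$ norm under the uniform probability measure, both on $\Omega^N$ and on finite sets. We write $\|\cdot\|_\infty$ for the pointwise supremum.

Our targets depend on integers $m,r$ and a strength $\beta\in(0,1]$. Put $\alpha=\sqrt{1-\beta^2}$ and $K=m^k$. For $\nu\in(\{0\}\cup[m]^k)^r$ with $|\nu|$ nonzero entries, define the probability weight
$$w_\nu=\alpha^{2(r-|\nu|)}(\beta^2/K)^{|\nu|}.$$
Let $W(L)$ be the largest total weight of at most $L$ indices. For $\beta=1$ we have $W(L)=\min(1,L/m^{kr})$.

In general, $w_\nu\le K^{-|\nu|}$, and $|\nu|$ is binomial with parameters $r,\beta^2$ under $w$. Hoeffding's inequality therefore gives, for $\delta>0$,
$$W(L)\le LK^{-(\beta^2-\delta)r}+e^{-2\delta^2r},\qquad W(L)\ge1-e^{-2\delta^2r}\ \text{ if }L\ge2^rK^{(\beta^2+\delta)r}.\tag{1}$$

### 3.3 Theorem Statements

Every target will have the form
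$$G(x)=\prod_{|S|=k+1}u(x_S)\cdot\frac{\det[\phi_i(x_j)]}{\sqrt{N!}},\qquad\|G\|=1,\tag{2}$$
where $u$ is symmetric with values in $[\alpha-\beta,\alpha+\beta]$. The Jastrow factor is thus positive when $\beta<1/\sqrt2$, and $u$ is close to $1$ when $\beta$ is small.

**Theorem 3.2.** *For each $k\ge1$ there is a constant $C_k$ with the following property. Let $N>k$, $R,q\ge1$ and $\beta,\epsilon\in(0,1]$. Put $r=\lfloor(N-1)/k\rfloor$, and let $m\ge2$ be a power of two with*
$$m\ge C_k\,\epsilon^{-2}RN^{k+1}(N\log m+\log q).\tag{3}$$
*There is a function $G$ of the form (2), in which $u$ and the $\phi_i$ are ReLU networks of size $\mathrm{poly}(N,m)$ with weights $O(N)$, such that for every $L$*
$$\inf_{F\in\mathcal S(L)}\|F-G\|^2\le1-W(L),\tag{4}$$
*whereas*
$$\|F-G\|^2\ge1-\epsilon-\begin{cases}W(NL)&\text{for all }F\in\mathcal J_k(L,R,q),\\ W(2mNL)&\text{for all }F\in\mathcal P_k(L,R,q),\\ W\big(\binom{R+q}{q}NL\big)&\text{for all }F\in\mathcal B_k(L,R,q).\end{cases}\tag{5}$$

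For example, fix $k$, $\beta$ and $A\ge0$, and allow $R\le N^A$ and $q\le2^N$. Then (3) holds for large $N$ with $m=\Theta(N^{A+k+3})$ and $\epsilon=N^{-1/3}$. By (1), the number of terms needed for any fixed error in $(0,1)$ is
$$L=m^{(\beta^2+o(1))N}$$
in each of $\mathcal S$, $\mathcal J_k$ and $\mathcal P_k$. The same holds in $\mathcal B_k$ if $R=O(1)$ or $q=o(N)$. At order $k+1$, one term suffices.

The width allowed by (3) is also nearly optimal: we will see that $G\in\mathcal J_k(1,2rm,2r)$.

The function in Theorem 3.2 oscillates very rapidly in one particle. The next result concerns targets that vary only on the scale $1/N$ of the particle spacing.

**Theorem 3.3.** *Fix $B\ge1$. In each setting below, for every $N>k$, there is a function $G$ of the form (2), given by ReLU networks of size $\mathrm{poly}(N)$, with these properties. We have $u=1$ unless all its arguments lie in an arc of length $(k+1)/N$. The kinetic energy $\sum_i\|\partial_iG\|^2$ is $O(N^3)$, and $G\in\mathcal S(e^{O(N)})$. Finally, for all $L\le B^N$:*

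*(a) If $k=2$ and $R,q,\beta$ are fixed, then every $F\in\mathcal J_2(L,R,q)$ satisfies*
$$\|F-G\|^2\ge1-2e^{-\beta^4N/160}.$$

*(b) If $k\ge1$ is fixed and $\beta=1$, then every product $h$ of order $k$ and every $F_0\in\mathcal S(L)$ satisfy*
$$\|hF_0-G\|_\infty\ge2^{-k-1}\|G\|_\infty.$$

The implied constants depend on the fixed parameters. For comparison, the free Fermi sea has kinetic energy $\Theta(N^3)$.

### 3.4 Sign Patterns

Besides the Hoeffding and Azuma inequalities, we use two published results.

**Theorem 3.4** ([17]; [18, Corollary 2.1]). *A list of $s$ real polynomials of degree at most $D\ge1$ in $v$ variables takes at most $(8eDs)^v$ sign patterns in $\{-,0,+\}^s$.*

The cited bound is $(8eDs/v)^v$ for $s\ge v$. For $s<v$ the trivial bound $3^s$ suffices.

**Theorem 3.5** ([23]). *If a real $n_1\times n_2$ matrix has sign pattern $H\in\{\pm1\}^{n_1\times n_2}$, its rank is at least $\sqrt{n_1n_2}/\|H\|_{\rm op}$. In particular, the rank is at least $\sqrt{n_2}$ if $H$ has orthogonal columns.*

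## 4 Proof Sketch

The position of one particle encodes $r$ tables of signs, each with $m^k$ entries. The other particles are grouped into blocks of $k$, and each block addresses one entry of its table. A lookup involves $k+1$ particles, so the product of the lookups is a Jastrow factor of order $k+1$.

Regard a wavefunction as a matrix whose rows are indexed by tables and whose columns are indexed by addresses. The rows of a sum of determinants lie in one subspace of small dimension. Jastrow factors make this subspace move from row to row. However, an interaction of order $k$ that involves the table particle can see only $k-1$ address particles. The subspace therefore moves with about $m^{k-1}$ parameters, against the $m^k$ signs in each table.

These parameters are unbounded, so we cannot discretize them. We discretize the orthogonal projection onto the subspace instead. Its entries are bounded rational functions of the parameters, and Theorem 3.4 shows that few essentially different projections occur. A concentration inequality then shows that choosing the best one for each row gains almost nothing. This proves Theorem 3.2.

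For Theorem 3.3 each block has its own table particle and $m$ is constant, so counting projections is too wasteful. For part (a) we take tensor powers of the rows, which lie in a *fixed* subspace of controlled dimension. For part (b) we cancel the Jastrow factor over the vertices of a cube.

## 5 Proof

### 5.1 Building the hard function $G$

Let $\Sigma=[m]\times\{\pm1\}$. For a table $\omega\in\{\pm1\}^{[m]^k}$, define a function on $\Sigma^k$ by
$$g_\omega\big((a_1,s_1),\dots,(a_k,s_k)\big)=\alpha+\beta\,s_1\cdots s_k\,\omega_{a_1,\dots,a_k}.$$
Let $e_0=1$. For $a\in[m]^k$, let $e_a$ equal $\sqrt K\,s_1\cdots s_k$ when the address is $a$, and zero otherwise. These functions are orthonormal, and each is a product of functions of one variable. Since
$$g_\omega=\alpha e_0+\beta K^{-1/2}\sum_a\omega_ae_a,$$
we have $\|g_\omega\|=1$.

Divide the indices $1,\dots,N$ into $c$ *table particles* and $n=N-c$ *address particles*. The address particles form $r$ blocks of size $k$, and any left over are idle. We use two layouts.

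- In the *shared layout*, $c=1$ and $r=\lfloor(N-1)/k\rfloor$. The label of the table particle is a list of $r$ tables.
- In the *local layout*, $c=r=\lfloor N/(k+1)\rfloor$. Each block has its own table particle, labelled by one table, and these $k+1$ indices are consecutive.

Address particles have labels in $\Sigma$. In either layout, the labels of all particles form a pair $(\omega,y)$, with $\omega=(\omega^1,\dots,\omega^r)$ and $y\in Y:=\Sigma^n$. Write $y^b$ for the labels in block $b$, and set
$$g_\omega(y)=\prod_{b=1}^rg_{\omega^b}(y^b)=\sum_\nu\sqrt{w_\nu}\,\omega_\nu\,e_\nu(y).\tag{6}$$
Here $e_\nu(y)=\prod_be_{\nu_b}(y^b)$ and $\omega_\nu=\prod_{b:\nu_b\ne0}\omega^b_{\nu_b}$. From now on $\omega$ is uniformly random, so the $\omega_\nu$ are orthonormal.

To place the labels on the circle, let $I_i=[\frac{i-1}N,\frac iN)$. Cut $I_i$ into equal cells, one for each label of particle $i$, in an order fixed in Section 5.5. Let $\phi_i$ consist of identical triangular bumps on the middle halves of these cells, with $\|\phi_i\|=1$. A point with density $\phi_i^2$ then has a uniformly random label.

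We prescribe $u$ when its arguments lie in the supports of the orbitals. If they lie, in some order, in the arcs of block $b$ and of its table particle, put $u=g_{\omega^b}(y^b)$. Otherwise put $u=1$. The remaining values of $u$ do not affect $G$, and are chosen in Section 5.5.

Define $G$ by (2). It is supported on the $N!$ permuted copies of $I_1\times\dots\times I_N$, and on this box
$$G(x)=\frac1{\sqrt{N!}}\prod_i\phi_i(x_i)\cdot g_\omega(y).\tag{7}$$
Hence $\|G\|=1$.

Each term $\omega_\nu e_\nu(y)$ in (6) is a product of functions of single labels, which can be absorbed into the orbitals. So $G=\sum_\nu\sqrt{w_\nu}D_\nu$, with $(K+1)^r$ orthonormal Slater determinants $D_\nu$. Keeping the $L$ heaviest terms proves (4).

### 5.2 From wavefunctions to moving subspaces

**Definition 5.1.** Let $M(\theta)$ be a $|Y|\times\Lambda$ matrix whose entries are polynomials of degree at most $\Delta$ in $\theta\in\mathbb C^d$. Let $P_\theta$ be the orthogonal projection onto its column space. We put
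$$\Gamma(\Lambda,d,\Delta)=\sup_M\ \mathbb E_\omega\sup_\theta\|P_\theta g_\omega\|^2.$$

The quantity $\Gamma$ is nondecreasing in each argument.

**Lemma 5.2.** *We have $\|F-G\|^2\ge1-\Gamma(\Lambda,d,\Delta)$ in each of the following cases.*

| Class of $F$ | Layout | $\Lambda$ | $d$ | $\Delta$ |
|---|---|---|---|---|
| $\mathcal J_k(L,R,q)$ | either | $\binom NcL$ | $R(2mN)^{k-1}$ | $qN^{k-1}$ |
| $\mathcal P_k(L,R,q)$ | shared | $2mNL$ | $R(2mN)^{k-1}$ | $qN^{k-1}$ |
| $\mathcal B_k(L,R,q)$ | shared | $\binom{R+q}qNL$ | $RN(2mN)^{k-1}$ | $qN^k$ |

*Proof.* Put $\tilde F=\sqrt{N!}\,F/\prod_i\phi_i(x_i)$ where the denominator is nonzero. Antisymmetry and (7) give
$$\|F-G\|^2\ge\mathbb E\,|\tilde F(x)-g_\omega(y)|^2,$$
where the $x_i$ are independent with densities $\phi_i^2$.

We sample the address particles in two stages. For every address particle $i$ and label $\sigma$, draw a point $z_{i,\sigma}$ from $\phi_i^2$ conditioned on the cell of $\sigma$, independently. Then draw $y\in Y$ uniformly and use the positions $z_y=(z_{i,y_i})_i$. Writing $\xi$ for the positions of the table particles, we obtain
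$$\|F-G\|^2\ge\mathbb E_z\mathbb E_\xi\big\|\tilde F(\xi,z_{\,\cdot})-g_{\omega(\xi)}\big\|^2,$$
where the norm on the right is taken over $Y$.

Fix $z$. It suffices to find $M$ such that every vector $\tilde F(\xi,z_{\,\cdot})$ lies in the column space of some $M(\theta)$. The last squared norm is then at least $1-\sup_\theta\|P_\theta g_{\omega(\xi)}\|^2$, and averaging over $\xi$ proves the claim.

Consider a function $h$ of order $k$. Group its terms $u_S$ by the set $T$ of address particles in $S$. If $|T|=k$, the term does not involve $\xi$, so it is a fixed function of $y$. If $|T|<k$, the sum or product of the group depends only on $\xi$, $T$ and $y_T$. We treat its value as a parameter $\theta_{T,y_T}$. The number of these parameters is
$$\sum_{j<k}\binom nj(2m)^j\le(1+2mn)^{k-1}\le(2mN)^{k-1}.$$
There are at most $N^{k-1}$ sets $T$ with $|T|<k$. So for each $y$, the value $h(\xi,z_y)$ is a fixed polynomial of degree at most $N^{k-1}$ in the parameters. We introduce separate parameters for each of the $R$ functions $h_j$, or for each of the $RN$ components of $\Phi$.

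For $\mathcal J_k$, apply the Laplace expansion to $D_l$ along the rows of the table particles. This writes $D_l(\xi,z_y)$ as a combination of $\binom Nc$ fixed functions of $y$, with coefficients depending on $\xi$. The columns of $M$ are these functions multiplied by $\rho_l(h_1,\dots,h_R)$.

For a Pfaffian, expand along the row of the table particle. The result is a combination of the $2mn$ fixed functions
$$\mathbf 1[y_i=\sigma]\cdot\mathrm{Pf}\big[A_l(z_{j,y_j},z_{j',y_{j'}})\big]_{j,j'\ne i},$$
with coefficients $\pm A_l(\xi,z_{i,\sigma})$. We multiply these by $\rho_l$ as before.

For backflow, expand each determinant along the row of the table particle. Then expand the $N$ entries of that row into their $\binom{R+q}q$ monomials in the components of $\Phi$. A monomial times a minor has degree at most $qN$ in these components, with coefficients independent of $\xi$. These products are the columns of $M$.

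In each case, dividing row $y$ of $M$ by $\prod_i\phi_i(z_{i,y_i})$ passes from $F$ to $\tilde F$. ∎

### 5.3 Deriving the sharp bound

We first replace the projections by a finite family.

**Lemma 5.3.** *For $M$ as in Definition 5.1, there are real symmetric matrices $A_1,\dots,A_{\mathcal N}$ with $0\le A_j\le I$, $\operatorname{tr}A_j\le\Lambda$ and $\log\mathcal N\le27d\log(\Delta|Y|)$, such that every real unit vector $g$ satisfies*
$$\sup_\theta\|P_\theta g\|^2\le\max_j\langle A_jg,g\rangle+|Y|^{-1}.$$

*Proof.* For $\eta>0$, let $A_{\theta,\eta}$ be the entrywise real part of
$$I-\eta\big(M(\theta)M(\theta)^*+\eta I\big)^{-1}.$$
The displayed matrix lies between $0$ and $I$, has rank at most $\Lambda$, and tends to $P_\theta$ as $\eta\to0$. Hence $0\le A_{\theta,\eta}\le I$ and $\operatorname{tr}A_{\theta,\eta}\le\Lambda$. For real $g$ we also have $\langle A_{\theta,\eta}g,g\rangle\to\|P_\theta g\|^2$.

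By Cramer's rule, each entry of $A_{\theta,\eta}$ is a ratio of real polynomials of degree at most $2\Delta|Y|$ in the $2d+1$ variables $(\operatorname{Re}\theta,\operatorname{Im}\theta,\eta)$. The denominator is positive for $\eta>0$.

Compare every entry with every multiple of $|Y|^{-2}$ in $[-1,1]$. The outcomes are the signs of at most $3|Y|^4$ polynomials. By Theorem 3.4 and $|Y|\ge4$, the number of possible outcomes is at most
$$(48e\,\Delta|Y|^5)^{2d+1}\le(\Delta|Y|)^{27d}.$$
Choose one matrix $A_j$ for each outcome that occurs. Two matrices with the same outcome differ by at most $|Y|^{-2}$ in each entry, and so by at most $|Y|^{-1}$ in operator norm. ∎

Next we control a single member of the family.

**Lemma 5.4.** *Let $A$ be real symmetric with $0\le A\le I$, and let $X=\langle Ag_\omega,g_\omega\rangle$. For $0<\lambda<K/(2r)$,*
$$\log\mathbb Ee^{\lambda X}\le\frac{\lambda\,\mathbb EX}{1-2r\lambda/K}.$$

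*Proof.* First take a single block. In orthonormal coordinates, $X=\|v+U\omega\|^2$, where $v=\alpha A^{1/2}e_0$ and $U$ has columns $\beta K^{-1/2}A^{1/2}e_a$. The eigenvalues $\mu_i$ of $UU^T$ lie in $[0,1/K]$, and $\mathbb EX=\|v\|^2+\sum_i\mu_i$.

Let $\gamma$ be a standard Gaussian vector, and let $v_i$ be the coordinates of $v$ in an eigenbasis of $UU^T$. Using $\cosh s\le e^{s^2/2}$,
$$\mathbb Ee^{\lambda X}=\mathbb E_\gamma\mathbb E_\omega e^{\sqrt{2\lambda}\langle\gamma,v+U\omega\rangle}\le\mathbb E_\gamma e^{\sqrt{2\lambda}\langle\gamma,v\rangle+\lambda\langle UU^T\gamma,\gamma\rangle}=\prod_i\frac{\exp\big(\lambda v_i^2/(1-2\lambda\mu_i)\big)}{\sqrt{1-2\lambda\mu_i}}.$$
Since $-\log(1-s)\le s/(1-s)$, this is at most $e^{\lambda'\mathbb EX}$, where $1/\lambda'=1/\lambda-2/K$.

For $r$ blocks, put $X_b=\mathbb E[X\mid\omega^1,\dots,\omega^b]$. Given the earlier tables, $X_b$ is a quadratic form in $g_{\omega^b}$. Its matrix lies between $0$ and $I$, because all the other tensor factors are unit vectors. The single-block case gives $\mathbb Ee^{\lambda X_b}\le\mathbb Ee^{\lambda'X_{b-1}}$. Applying this $r$ times lowers $1/\lambda$ by $2r/K$ and ends at $X_0=\mathbb EX$. ∎

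*Proof of (5).* Use the shared layout, and put $X^{(j)}=\langle A_jg_\omega,g_\omega\rangle$. By (6),
$$\mathbb EX^{(j)}=\sum_\nu w_\nu\langle A_je_\nu,e_\nu\rangle\le W(\Lambda),$$
because the numbers $\langle A_je_\nu,e_\nu\rangle$ lie in $[0,1]$ and sum to at most $\Lambda$.

For $s\in(0,1)$ take $\lambda=sK/(2r)$. Jensen's inequality and Lemma 5.4 give
$$\mathbb E\max_jX^{(j)}\le\frac1\lambda\log\sum_j\mathbb Ee^{\lambda X^{(j)}}\le\frac\kappa s+\frac{W(\Lambda)}{1-s},\qquad\kappa:=\frac{54\,rd\log(\Delta|Y|)}K.$$
Optimizing over $s$ and applying Lemma 5.3,
$$\Gamma(\Lambda,d,\Delta)\le\big(\sqrt{W(\Lambda)}+\sqrt\kappa\big)^2+|Y|^{-1}.$$

In all three cases of Lemma 5.2 we have $d\le RN(2mN)^{k-1}$ and $\Delta\le qN^k$. Also $r\le N$, $K=m^k$ and $2m\le|Y|\le(2m)^N$. Therefore
$$\kappa=O_k\big(RN^{k+1}(N\log m+\log q)/m\big).$$
For $C_k$ large enough, (3) gives $\sqrt\kappa\le\epsilon/6$ and $|Y|^{-1}\le\epsilon/2$. Then $\Gamma\le W(\Lambda)+3\sqrt\kappa+|Y|^{-1}\le W(\Lambda)+\epsilon$, and Lemma 5.2 yields (5). ∎

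### 5.4 Deriving the bounds at finite energy density

For constant $m$ we need a second estimate of $\Gamma$.

**Lemma 5.5.** *For every integer $1\le t\le K/4$,*
$$\Gamma(\Lambda,d,\Delta)\le e^{-\beta^4r/32}+\Lambda\binom{d+t\Delta}{d}^{1/t}\Big(\frac tK\Big)^{\beta^2r/4}.$$

*Proof.* Expand $M(\theta)^{\otimes t}$ into monomials in $\theta$. There are at most $\binom{d+t\Delta}d$ monomials, and each coefficient is a matrix with $\Lambda^t$ columns. Let $V$ be the span of all these columns, so that $\dim V\le\Lambda^t\binom{d+t\Delta}d$.

If $f$ is a unit vector in the column space of any $M(\theta)$, then $f^{\otimes t}\in V$. Hence $|\langle f,g_\omega\rangle|^{2t}\le\|P_Vg_\omega^{\otimes t}\|^2$. By Jensen's inequality,
$$\Big(\mathbb E\sup_\theta\|P_\theta g_\omega\|^2\Big)^t\le\mathbb E\|P_Vg_\omega^{\otimes t}\|^2.\tag{8}$$

Draw $\nu^1,\dots,\nu^t$ independently from $w$. Let $\mathbf T$ be the set of pairs $(b,a)\in[r]\times[m]^k$ such that $\nu^j_b=a$ for an odd number of $j$. Expanding with (6),
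$$g_\omega^{\otimes t}=\sum_T\Big(\prod_{(b,a)\in T}\omega^b_a\Big)v_T.$$
Different $v_T$ involve disjoint sets of the orthonormal vectors $e_{\nu^1}\otimes\dots\otimes e_{\nu^t}$. So the $v_T$ are orthogonal, and $\|v_T\|^2=\Pr(\mathbf T=T)$. With $s=\beta^2rt/4$, Bessel's inequality gives
$$\mathbb E\|P_Vg_\omega^{\otimes t}\|^2=\sum_T\|P_Vv_T\|^2\le\Pr(|\mathbf T|<s)+\dim V\cdot\max_{|T|\ge s}\Pr(\mathbf T=T).$$

The $rt$ draws $\nu^j_b$ are independent. If $\mathbf T=T$, each $(b,a)\in T$ must be hit by one of the $t$ draws in block $b$, and distinct pairs need distinct draws. A union bound gives $\Pr(\mathbf T=T)\le(t/K)^{|T|}$.

Now reveal the draws one at a time. Each changes the size of the current set by at most one, with conditional mean at least $\beta^2(1-2t/K)\ge\beta^2/2$. The Azuma–Hoeffding inequality gives
$$\Pr(|\mathbf T|<s)\le e^{-s^2/(2rt)}=e^{-\beta^4rt/32}.$$
Substitute these bounds into (8) and take $t$-th roots. ∎

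*Proof of Theorem 3.3(a).* Use the local layout, so that $r\ge N/5$ and $K=m^2$. Lemma 5.2 applies with $\Lambda\le2^NL$, $d=2RmN$ and $\Delta=qN$. Take $t=m\ge4$ in Lemma 5.5, and bound the binomial coefficient by $2^{d+t\Delta}$. This gives
$$1-\|F-G\|^2\le e^{-\beta^4N/160}+L\,2^{(2R+q+1)N}m^{-\beta^2N/20}.$$
Choose a power of two $m$, independent of $N$, with $m^{\beta^2/20}\ge eB\,2^{2R+q+1}$. For $L\le B^N$ the last term is then at most $e^{-N}$. ∎

*Proof of Theorem 3.3(b).* Use the local layout, so that $kr\ge N/3$. Place every particle at the midpoint of a cell. At such points $G=\|G\|_\infty\,g_\omega(y)$ and $g_\omega(y)=\pm1$.

Suppose the claimed inequality fails. Then at these points $|hF_0/G-1|<2^{-k-1}$. In particular $h\ne0$ and $|\arg(hF_0/G)|<\pi2^{-k-2}$.

Freeze the idle particles and split the others into $k+1$ groups. Group $0$ contains the table particles, and group $j\ge1$ contains the $j$-th address particle of every block. Give each group two states:

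- In state $0$, all table entries are $+1$ and all address labels are $(1,+1)$.
- In state $1$, the tables are $\omega$ and the address labels are $(a_{b,j},+1)$, with $a_{b,j}\in\{2,\dots,m\}$.

For $v\in\{0,1\}^{k+1}$, let $x^v$ be the configuration with group $j$ in state $v_j$. Each factor of $h$ misses some group, so
$$\prod_{|v|\text{ even}}h(x^v)=\prod_{|v|\text{ odd}}h(x^v).$$
Consequently
$$Q(\omega,a)=\prod_{|v|\text{ even}}F_0(x^v)\prod_{|v|\text{ odd}}\overline{F_0(x^v)}$$
is a positive multiple of the same expression with $hF_0$ in place of $F_0$. The $2^{k+1}$ phase errors add up to less than $\pi/2$, so
$$\operatorname{sign}\operatorname{Re}Q(\omega,a)=\prod_v\operatorname{sign}G(x^v)=\prod_{b=1}^r\ \prod_{a'\in\{1,a_{b,1}\}\times\dots\times\{1,a_{b,k}\}}\omega^b_{a'}.$$
The $(m-1)^{kr}$ choices of $a$ give distinct characters of $\omega$, which are orthogonal. By Theorem 3.5, the matrix $\operatorname{Re}Q$ has rank at least $(m-1)^{N/6}$.

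On the other hand, the $2^k$ factors of $Q$ with $v_0=0$ do not depend on $\omega$. Each of the other $2^k$ has rank at most $2^NL$, by the Laplace expansion. Rank is submultiplicative under entrywise products, so $\operatorname{Re}Q$ has rank at most $2(2^NL)^{2^k}$. For $L\le B^N$ this is a contradiction once $m-1>(4B)^{6\cdot2^k}$. ∎

### 5.5 Efficiency of representing $G$

It remains to construct the networks. Recall that ReLU networks compute minima and maxima exactly. Suppose particle $i$ has $2^\ell$ labels, which we identify with strings of $\ell$ bits. For a table particle these bits are the table entries. Let
$$v=\min\big(1,\max(0,Nx-i+1)\big),\qquad\tau(v)=1-|2v-1|.$$
The iterate $\tau^{\ell+1}(v)$ is a triangle of height one on each cell of $I_i$, and vanishes outside $I_i$. Thus
$$\phi_i(x)=\sqrt{6N}\,\max\big(0,\,2\tau^{\ell+1}(v)-1\big).$$
The function $\min(1,2\tau^{\ell+1}(v))$ tests membership of the arc: it is $1$ on the support of $\phi_i$ and $0$ outside $I_i$.

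The signs of $\tau^j(v)-\frac12$ for $0\le j<\ell$ are constant inside each cell, and form the Gray code of that cell. We take this code as its label. On the support of $\phi_i$ these numbers have modulus at least $2^{-\ell-2}$. So $\ell+2$ applications of $s\mapsto\min(1,\max(-1,2s))$ recover each sign exactly. All the bits are obtained with $O(\ell^2)$ neurons, and $\ell\le Nm^k$.

Consider the statement that the arguments of $u$ form some block $b$ together with its table particle, and that $s_1\cdots s_k\,\omega^b_a=\pm1$. For each sign this is a disjunction over $r$ blocks, $(k+1)!$ orderings and $(2m)^k$ address labels. Each clause is a conjunction of membership tests and bit tests. Using maxima and minima, we obtain symmetric ReLU networks $E_\pm$ with values in $[0,1]$. Put
$$u=1+(\alpha+\beta-1)E_++(\alpha-\beta-1)E_-.$$
This function has the values prescribed in Section 5.1. It lies in $[\alpha-\beta,\alpha+\beta]$ because $\alpha-\beta\le1\le\alpha+\beta$. All the networks have size $\mathrm{poly}(N,m)$ and weights $O(N)$, which completes Theorem 3.2.

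In the local layout, $E_\pm$ vanish unless all arguments lie in the $k+1$ consecutive arcs of a block. The labels are locally constant where $G\ne0$, and $|\phi_i'|^2$ gives equal mass to all cells. So (7) gives $\sum_i\|\partial_iG\|^2=\sum_i\|\phi_i'\|^2$. Each summand is $O(4^\ell N^2)$, and $\ell$ is bounded when $m$ is fixed. Together with the expansion into $(K+1)^r$ determinants, this completes Theorem 3.3. ∎

Finally, we check the claim about width made after Theorem 3.2. For each block $b$,
$$s_1\cdots s_k\,\omega^b_{a_1,\dots,a_k}=\sum_{j=1}^m\big(s_1\mathbf 1[a_1=j]\big)\big(s_2\cdots s_k\,\omega^b_{j,a_2,\dots,a_k}\big).$$
Each bracket involves at most $k$ particles. On the support of $G$ it therefore agrees with a symmetric sum of order $k$. The product over blocks has degree $2r$ in these $2rm$ sums, so $G\in\mathcal J_k(1,2rm,2r)$.

## 6 Discussion

### 6.1 Proof limitations

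In Theorem 3.2 the table particle has exponentially many cells. Depth makes this cheap for a network, but the kinetic energy is exponentially large. Theorem 3.3 removes this feature in $L^2$ for $k=2$. For $k\ge3$ it does so only in the uniform norm, for one Jastrow factor and a sign-changing $u$. Its constants are far too large to say anything about practical system sizes.

The target also depends on the competitor's width $R$, and its size grows polynomially with $R$. The last computation in Section 5.5 shows that, for our targets, some such dependence is unavoidable when polynomial readouts are allowed.

### 6.2 Open Questions

**Finite energy density.** Does Theorem 3.3(a) hold for $k\ge3$? Interactions across blocks then give the competitor about $N^{k-1}$ parameters, while the tables hold only $O(N)$ bits. Neither of our estimates of $\Gamma$ is useful in that regime.

**One Jastrow factor per determinant.** Is there a lower bound for $\mathcal J_2(L,L,1)$ that is superpolynomial in the size of the target? Every quadratic phase in the label bits is a pair Jastrow factor. For our targets with $\beta=1$, such a bound would therefore rule out short linear combinations of quadratic phases for an explicit Boolean function, a problem of the kind studied in [25].

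**Physical eigenfunctions.** The Sutherland model, proposed as a test case in [1], has a ground state of order two. Do its excited states require unbounded body order if only polynomially many determinants are allowed?
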